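# The ε⁻⁴ Rate for ℓ_q-Regularized Training Is Optimal for ℓ₁ but Not for 0 < q < 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many stochastic gradients are needed to find an ε-stationary point of a nonnegative smooth loss plus an ℓ_q penalty of fixed weight. Stochastic proximal methods such as ProxGen use O(ε⁻⁴). The matching lower bound for unregularized problems does not apply, because the penalty forces solutions to have boundedly many nonzero entries. We prove that for q = 1 this sparsity does not help. Unless the weight is within a constant factor of one that trivializes the problem, every randomized algorithm needs Ω(LΔG²ε⁻⁴) stochastic gradients, even when they are bounded by G almost surely. For every 0 < q < 1, in contrast, we obtain a dimension-free exponent strictly below 4. At q = 0 the exponent is 4 again.

## 1 Introduction

Sparse models are commonly trained by solving

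$$\min_{\theta\in\mathbb R^p}\;F(\theta):=f(\theta)+\lambda\|\theta\|_q^q,\qquad 0\le q\le1,\tag{1}$$

where f ≥ 0 is a smooth non-convex loss accessed through stochastic gradients. For q = 0 the penalty counts nonzero entries.

Mini-batch proximal methods have complexity O(ε⁻⁴) for convex [2] and non-convex [3] regularizers. Yun, Lozano and Yang [1] extend this rate to their preconditioned family ProxGen, with (1) as the main application. Their experiments favor q < 1 over q = 1, while their theorem treats all q alike.

For λ = 0, the rate is optimal in high dimension by Arjevani et al. [4]. With exact gradients, recent work shows that gradient descent is optimal already in fixed dimension [5, 6]. Lower bounds with sparse optima [7] or a fixed regularizer [8] are available for convex losses. These results do not decide whether an algorithm for (1) can exploit a fixed λ > 0 as ε → 0. Table 1 compares them with ours.

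*Table 1: Bounds on the number of gradient calls.*

| Work | Penalty | Gradient oracle | Bound |
|---|---|---|---|
| [1, 3] | arbitrary | stochastic | O(ε⁻⁴) |
| [4] | none | bounded variance | Ω(ε⁻⁴) |
| [5] | none, p ≥ 7 | exact | Ω(ε⁻²) |
| **Theorem 1** | ℓ₁, fixed weight | stochastic, bounded | Ω(LΔG²ε⁻⁴) |
| **Theorem 2** | ℓ_q, 0 < q < 1 | stochastic, bounded | exponent below 4 |
| **Theorem 3** | ℓ₀, fixed weight | stochastic, bounded | Ω(ε⁻⁴) |

The paper makes three contributions.

- We prove a lower bound for ℓ₁ regularization that is tight up to an absolute constant. It covers every choice of preconditioner, momentum, stepsize and batch size.
- We show that ε⁻⁴ is not the optimal rate for any 0 < q < 1, in any dimension.
- We settle q = 0, which completes the list of penalties in [1, Section 2.1] of the form (1) for which the rate can be improved.

## 2 An Oracle Framework for ℓ_q-Regularized Problems

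An instance consists of a dimension p, a starting point θ₁, a loss and an oracle satisfying two conditions.

- **(A-1)** f ≥ 0, ∇f is L-Lipschitz, and F(θ₁) ≤ Δ.
- **(A-2)** A call at θ returns, using fresh randomness, a vector g with 𝔼g = ∇f(θ) and ‖g‖ ≤ G.

These imply the conditions that [1] places on the loss and its stochastic gradients. An algorithm knows p, θ₁, q, λ, L, Δ and G. It may randomize, query anywhere and compute without limit, so all preconditioned proximal mappings are free.

**Existing Hard Instances.** Let q = 1. At an ε-stationary point, |∂ᵢf| ≥ λ − ε on the support, so the support has size at most G²/(λ − ε)². This excludes the chains of [4], whose solutions use order ε⁻² directions. The long paths of [5, 6] are excluded too, because descent stays in the ℓ₁ ball of radius Δ/λ. In fact, Appendix A shows that the exponent is below 4 in every fixed dimension.

**New Hard Instances.** Our descent path stays in a bounded ℓ₁ ball and keeps changing its support. One unit of ℓ₁ mass travels down a tree whose nodes are coordinates. A quadratic form of Motzkin–Straus type [9] cancels the penalty along the tree and is arranged to create no other stationary points. The depth of the mass acts as the clock of a maze in boundedly many further coordinates. The correct branch can be learned only by traversing the maze.

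**Relationship with [5, 6].** Hidden paths go back to [10, 11], and nested random paths underlie [5, 6]. Our maze follows that principle and is smoothed by the sup-convolution of Lasry and Lions [12]. The additional ingredients are the sparse tree embedding and an information bound for bounded noise that loses only a constant over all scales.

## 3 Complexity Analysis

Write $\hat\partial F$ for the Fréchet subdifferential. For q < 1 the origin is always stationary, so a meaningful guarantee must also control the objective.

**Definition 1.** A point θ is *ε-stationary* if dist(0, $\hat\partial F(\theta)$) ≤ ε. Fix any γ > 0. An *ε-solution* is an ε-stationary point with F(θ) ≤ F(θ₁) + γ. Let $\mathcal N_q(\varepsilon)$ be the least number of calls that yields an ε-solution with probability 2/3 on every instance, in every dimension.

All parameters stay fixed as ε → 0. Mini-batch proximal gradient gives $\mathcal N_q(\varepsilon)=O(\varepsilon^{-4})$ and reaches ε-stationarity in O(LΔG²ε⁻⁴) calls; see (3) below. Our main lower bound holds for stationarity alone.

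**Theorem 1 (ℓ₁).** *There are absolute constants c, s₀ > 0 with the following property. Let q = 1 and* $0<\lambda\le c\min\{G,\sqrt{L\Delta}\}$*. For all sufficiently small ε, there is a distribution over instances with θ₁ = 0 on which every algorithm making at most*

$$c\,L\Delta G^2/\varepsilon^4$$

*calls outputs an ε-stationary point with probability at most 1/3. Every ε-stationary point of these instances has at most s₀ nonzero entries.*

**Theorem 2 (0 < q < 1).** *Let λ > 0 and*

$$s=\Big\lceil \frac{\Delta+4G^2/L}{\lambda}\Big(\frac{2L}{\lambda q(1-q)}\Big)^{q/(2-q)}\Big\rceil .$$

*Then* $\mathcal N_q(\varepsilon)=O\big(\varepsilon^{-4+4/(s+3)}\log(1/\varepsilon)\big)$.

**Theorem 3 (ℓ₀).** *If 0 < λ ≤ cΔ, for an absolute constant c, then* $\mathcal N_0(\varepsilon)=\Omega(\varepsilon^{-4})$.

**Corollary 1.** *For every sufficiently small fixed λ > 0,* $\mathcal N_q(\varepsilon)=\Theta(\varepsilon^{-4})$ *if and only if q ∈ {0, 1}.*

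**Remarks.**

- (On the range of λ) If θ₁ = 0 and $\lambda\ge\min\{G,\sqrt{2L\Delta}\}$, then ‖∇f(0)‖ ≤ λ and the origin is stationary. The hypothesis of Theorem 1 is therefore necessary up to its constant.
- (On the role of q) For q = 1, mass can pass continuously to a new coordinate along an arbitrarily gentle slope. For q < 1, zero coordinates are automatically stationary, so an algorithm may freeze a small support. The remaining problem has bounded sublevel sets if q > 0, but need not if q = 0.
- (On scope) The results concern worst-case exponents. The dimension in Theorem 1 is exponential in a power of 1/ε, and s₀ is large. The algorithm behind Theorem 2 uses a grid search and is not meant for practice.

## 4 Conclusion

The rate in [1] cannot be improved for ℓ₁ or ℓ₀, and it can be improved polynomially for every ℓ_q in between. The exact exponent for 0 < q < 1 and the smallest dimension needed in Theorem 1 remain open.

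# Supplementary Materials

## A Proof of Theorem 2

We first recall the standard estimate, as in [1, 3]. Let m average b answers at θ, and let θ⁺ minimize $\langle m,\cdot\rangle+\lambda\|\cdot\|_q^q+L\|\cdot-\theta\|^2$. Put e = m − ∇f(θ) and d = θ⁺ − θ. Smoothness and optimality give

$$F(\theta^+)\le F(\theta)+\tfrac1L\|e\|^2-\tfrac L4\|d\|^2,\qquad \operatorname{dist}(0,\hat\partial F(\theta^+))\le\|e\|+3L\|d\|.\tag2$$

After T steps from θ°, a uniformly chosen iterate $\theta_a$ therefore satisfies

$$\mathbb E\operatorname{dist}(0,\hat\partial F(\theta_a))^2\le\frac{72L(F(\theta^\circ)-\inf F)}T+\frac{74G^2}b,\qquad \mathbb E\,(F(\theta_a)-F(\theta^\circ))_+\le\frac{TG^2}{bL}.\tag3$$

For 0 < q < 1, we combine a lower bound on nonzero entries, as in [13], with the grid warm start of [11]. Set $h=\varepsilon^{4/(s+3)}$ and b = ⌈C/ε²⌉. Constants here depend on the fixed parameters but not on p.

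*Freezing the support.* Take one step from θ₁ to θ₂. Since ‖e‖ ≤ 2G, we have F(θ₂) ≤ Δ′ := Δ + 4G²/L. A nonzero coordinate x of θ₂ satisfies the second-order condition $2L\ge\lambda q(1-q)|x|^{q-2}$. As $\lambda\|\theta_2\|_q^q\le\Delta'$, the support S of θ₂ has size at most s.

*Searching a grid.* The minimum $F_S\le F(\theta_2)$ of F over $\mathbb R^S$ is attained in the cube of radius $(\Delta'/\lambda)^{1/q}$. Rounding a minimizer toward zero onto $h\mathbb Z^S$ raises F by at most $G\sqrt s\,h$.

For each grid point z in the cube, estimate f(z) − f(0) = 𝔼⟨g(Uz), z⟩, with U uniform on [0, 1], from ⌈h⁻² log(1/h)⌉ samples. The samples are bounded, so the largest error has expectation O(h). The point θ° with the best estimated objective satisfies $\mathbb E[F(\theta^\circ)-F_S]=O(h)$.

*Finishing.* Run T = ⌈C′h/ε²⌉ steps within $\mathbb R^S$ from θ°. Since $\hat\partial|\cdot|^q(0)=\mathbb R$, the coordinates outside S add nothing to the residual. By (2) and (3), the expected squared residual is at most ε²/10 and $\mathbb E(F(\theta_a)-F(\theta_1))_+=O(h)$. Markov's inequality gives an ε-solution with probability at least 2/3. The cost is $O(h^{-s-2}\log(1/h)+h\varepsilon^{-4})$. ∎

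For q = 1 and fixed p, the last two stages give the same bound with p in place of s.

## B A Maze in Constant Dimension

**Scales.** Let k = 3000. Write ω = (x, y), with x ∈ ℝ and y = (a, b) ∈ ℝᵏ × ℝᵏ. Put $N_\ell=N_0^{(5/4)^\ell}$ for 0 ≤ ℓ ≤ Λ, where $N_0\in[C_0,C_0^{5/4}]$ and C₀ is a large absolute constant. The top scale $N:=N_\Lambda$ can be any sufficiently large number. Set

$$w_\ell=N_\ell^{2/3},\qquad \rho_\ell=N_\ell^{3/4},\qquad s_\ell=N_\ell^{9/10}.$$

Then $\rho_{\ell-1}\ll\sqrt{N_{\ell+1}}\ll w_\ell\ll\rho_\ell\ll s_\ell\ll N_\ell$, with ratios as small as needed once C₀ is large.

**The path.** We build a path Y(t) ∈ ℝ²ᵏ from blocks. A level-ℓ block has an anchor (a°, b°) and two independent *keys* u, v, uniform in the ball of radius $\rho_\ell$ in ℝᵏ. It starts at a time t₀ from y₀ = (a₀, b°), where $\|a_0-a^\circ\|\le\rho_\ell$, and has seven stages.

1. Rest.
2. Run $\lfloor N_{\ell-1}^{1/4}\rfloor$ level-(ℓ−1) blocks anchored at y₀. If ℓ = 0, rest for time N₀ instead.
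3. Move b to b° + v.
4. Rest.
5. Move a to a° + u.
6. Move b to b°.
7. Rest.

Moves are linear, and each stage other than stage 2 lasts $s_\ell$. With t₁ the midpoint of stage 4, the block's *chamber* is the convex set

$$\{(x,y):\ x\le t_1,\ \|y-y_0\|\le x-t_0,\ \|a-a_0\|\le w_\ell,\ \|b-b^\circ\|\le2\rho_\ell\}.$$

By induction, a block lasts at most $2N_\ell$ and contains between $N_\ell/(2N_0)$ and $N_\ell/N_0$ level-0 blocks, called *leaves*. Its path and chambers stay within $3\rho_\ell$ of the anchor in y.

The whole path rests at 0 on $(-\infty,s_\Lambda]$ and then runs one or more level-Λ blocks anchored at 0. It stops at the time τ when stage 3 of the last of these ends. The path is ½-Lipschitz, and all stage times are deterministic.

**The function.** A *piece* is either a point {(t, Y(t))}, born at t with value $c_K=-2t$, or a chamber, born at t₀ with value $c_K=2-2t_0$. Define

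$$\varphi_K=c_K+\operatorname{dist}(\cdot,K)^2,\qquad V=\min_K\varphi_K,\qquad W(\omega)=\max_{\omega'}\{V(\omega')-2\|\omega'-\omega\|^2\}.$$

Let $\omega^*=(x^*,y^*)$ be the maximizer. A piece is *active* if $\varphi_K(\omega^*)=V(\omega^*)$. The *height* is E(ω) = W(ω) + 2x + 1. A piece born at t lies in {x ≥ t}, so

$$\varphi_K(\omega)+2x+1\ge(\operatorname{dist}(\omega,K)-1)^2+2\cdot\mathbf 1\{K\text{ is a chamber}\}.\tag4$$

**Lemma 1.** *The following hold with C independent of C₀, also when only the pieces born by a given time are kept.*

*(a) W is 4-smooth, and* $\nabla W(\omega)=2(\omega^*-\bar P)=4(\omega-\bar P)$*, where* $\bar P$ *is a convex combination of the projections of* $\omega^*$ *onto active pieces.*

*(b) E ≥ 0. The quantities ‖∇W(ω)‖,* $\|\omega^*-\omega\|$ *and* $\operatorname{dist}(\omega^*,K)$*, for K active, are at most* $C\sqrt{1+E(\omega)}$*.*

*(c)* $W\le c_K+2\operatorname{dist}(\cdot,K)^2$ *for every piece. In particular,* $E\le C(N_\ell+\operatorname{dist}(\cdot,K)^2)$ *for a level-ℓ chamber K.*

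*(d) If a piece born in stage 2 or 3 of a level-ℓ block is active, then* $\omega^*$ *lies in that block's chamber and* $E(\omega)\le CN_\ell$*.*

*Proof.* (a) Each $\varphi_K-\|\cdot\|^2$ is concave, so 2‖·‖² − V is 2-strongly convex. Its conjugate at 4ω equals W(ω) + 2‖ω‖², which is therefore convex and 8-smooth. Danskin's theorem and optimality give $\nabla W=4(\omega^*-\omega)=2(\omega^*-\bar P)$.

(b) Since W ≥ V, (4) gives E ≥ 0. Smoothness then gives ‖∇E‖² ≤ 8E, which bounds ∇W and $\omega^*-\omega$. It follows that $V(\omega^*)+2x^*+1\le C(1+E)$. Apply (4) at $\omega^*$.

(c) Use (d + r)² − 2r² ≤ 2d².

(d) The chamber contains the $3\sqrt{N_\ell}$-neighborhood of the piece, and its value exceeds that of the piece by at most $5N_\ell$. If d is the distance from $\omega^*$ to the piece, activity gives $d^2\le5N_\ell+(d-3\sqrt{N_\ell})_+^2$. Hence $d\le3\sqrt{N_\ell}$ and $\omega^*$ is in the chamber. Finally, $E(\omega)\le V(\omega^*)+2x^*+\tfrac32\le CN_\ell$. ∎

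**Lemma 2.** *Fix C′ and let N be large. Suppose that* $E(\omega)\le C'N^{8/5}$*,* $x\le\tau-s_\Lambda/4$ *and* $\|\nabla_yW(\omega)\|\le1/100$*. Then* $\partial_xW(\omega)\ge-1/4$ *or* $\partial_xW(\omega)\le-3/2$*.*

*Proof.* If a piece of a level-ℓ block is active, then all active pieces are within $s_\ell/10$ of $\omega^*$. This follows from Lemma 1(b), using 1(d) for the parent block when ℓ < Λ and the hypothesis when ℓ = Λ. We split the combination in Lemma 1(a) into points and chambers.

*Points.* If points have positive total weight, normalize their weights to obtain a random time t with mean $\bar t$ and variance σ². Put $d=\bar t-x^*$ and $e=\|y^*-\mathbb EY(t)\|$. Their average gradient is $g=(-2d,\,2(y^*-\mathbb EY(t)))$, and

$$V(\omega^*)=-2\bar t+d^2+e^2+\sigma^2+\operatorname{Var}Y(t).$$

Let h = ⅔(1 − d). The time $\bar t+h$ lies between $\bar t$ and $x^*+1$, so it is at most τ. Since Y is ½-Lipschitz, the point at that time gives

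$$V(\omega^*)\le-2\bar t-2h+(d+h)^2+2e^2+\tfrac12(\sigma^2+h^2).$$

Comparing the two displays yields ⅔(d − 1)² + σ²/2 ≤ e².

If e < 1/10, then $V(\omega^*)+2x^*+1\le5e^2<2$. By (4) no chamber is active, so $\partial_xW=-2d\le-3/2$ and we are done. Otherwise d ≤ 12e, that is, $-g_x\le12\|g_y\|$.

*Chambers.* A chamber containing $\omega^*$ contributes zero. At most one active chamber omits $\omega^*$. Indeed, of two nested active chambers the outer one contains $\omega^*$ by Lemma 1(d), and chambers in different level-ℓ sibling blocks are more than $s_\ell$ apart.

Suppose that such a chamber K exists, at level ℓ. Let P be the projection of $\omega^*$ onto K and $g'=2(\omega^*-P)$. The point P is not the apex (t₀, y₀), since the point piece there has a lower value. From ⟨g′, (t₀, y₀) − P⟩ ≤ 0 and $\|P_y-y_0\|\le P_x-t_0$, we get $-g'_x\le\|g'_y\|$.

Any active time t is within $s_\ell/5$ of $P_x$, and it lies outside stages 2 and 3 of this block by Lemma 1(d). It therefore belongs to the rest period around t₀ or to stage 4. In both cases $(P_x,Y(t))\in K$, so $\langle g'_y,y^*-Y(t)\rangle\ge0$. Hence $\langle g_y,g'_y\rangle\ge0$.

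We now have ∇W = μg + μ′g′ with μ, μ′ ≥ 0, omitting absent terms. Thus $-\partial_xW\le12\sqrt2\,\|\nabla_yW\|<1/4$. ∎

**Revealing the keys.** Number the leaves 1, …, J. Let $\mathcal F_i$ be generated by the keys of the blocks whose last leaf is among the first i. For i < J, let $\tau_i$ be the end of stage 2 of leaf i + 1, and build $W_i$ from the pieces born by $\tau_i$. Then $W_i$ is $\mathcal F_i$-measurable. Put $W_i=W$ for i ≥ J.

Fix i < J and y = (a, b). Let $\mathcal B_0,\dots,\mathcal B_\Lambda$ be the blocks containing leaf i + 1. For 0 ≤ ℓ < Λ, let $\mathcal H_\ell$ be the event that

$$\|a-a^\circ-u\|\le2w_\ell\quad\text{or}\quad\|b-b^\circ-v\|\le2w_\ell$$

for the keys of $\mathcal B_\ell$ or of a later sibling. Let $\mathcal H_{-1}$ be the sure event. These keys are independent of $\mathcal F_i$, and their anchor is $\mathcal F_i$-measurable, so

$$\mathbb P(\mathcal H_\ell\mid\mathcal F_i)\le2N_\ell^{1/4}(2w_\ell/\rho_\ell)^k\le CN_{\ell+1}^{-199}.\tag5$$

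Let $U_r$ be the largest $N_{\ell+1}>r$ for which $\mathcal H_\ell$ holds, or zero if there is none. Then

$$\mathbb E[U_r^4\mid\mathcal F_i]\le C(1+r)^{-195}.\tag6$$

**Lemma 3.** *Let j ≥ i + r. Suppose that no piece born after stage 3 of* $\mathcal B_\Lambda$ *is active for* $W_j$ *at ω = (x, y). Then either* $W_j$ *and* $W_{i+r}$ *have the same value and gradient at ω, or* $U_r>0$ *and both heights are at most* $CU_r$*. Moreover, if a point of stage 3 of* $\mathcal B_\Lambda$ *is active, then* $\mathcal H_{\Lambda-1}$ *holds.*

*Proof.* If all active pieces are present in $W_{i+r}$, then $\omega^*$ satisfies the optimality condition of both concave maximizations. The values and gradients then agree.

Otherwise some active piece K is born after $\tau_{i+r}$. Let ℓ + 1 be the least level such that K is born by the end of stage 3 of $\mathcal B_{\ell+1}$. This block contains leaves i + 1 and i + r + 1, so $r<N_{\ell+1}$. By Lemma 1(d) and (b), ω is within $C\sqrt{N_{\ell+1}}$ of K, and hence of the chamber of $\mathcal B_{\ell+1}$. Lemma 1(c) bounds both heights by $CN_{\ell+1}$.

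If ℓ ≥ 0, then K is born after stage 3 of $\mathcal B_\ell$. In stages 4 and 5 of a level-ℓ block we have b = b° + v. From its stage 6 through stage 3 of the next sibling, or of the parent if there is no next sibling, every piece satisfies $\|a-a^\circ-u\|\le w_\ell$. Thus $\mathcal H_\ell$ holds. The same argument with ℓ = Λ − 1 proves the last claim. ∎

## C An Information Bound for Bounded Noise

Let $g_i$ be $\mathcal F_i$-measurable vector fields, with $g_i=g_J$ for i ≥ J. Suppose that ‖gᵢ‖ ≤ B/2 and that all gᵢ(θ) lie in a known subspace, depending on θ, with orthonormal basis e₁, …, e_d.

The *sign oracle* for g returns $B\sum_l\sigma_le_l$, where the signs $\sigma_l$ are independent with means $\langle g(\theta),e_l\rangle/B$. It is unbiased, and its answers have norm B√d. Signs with means μ, μ′ ∈ [−½, ½] have χ²-divergence at most (4/3)(μ − μ′)². Hence the answers for two fields satisfy

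$$\mathrm{KL}\le\log(1+\chi^2)\le2\|g(\theta)-g'(\theta)\|^2/B^2.\tag7$$

**Lemma 4.** *Suppose that B/κ is large and that, for all i, r ≥ 0 and all θ,*

$$\mathbb E\Big[\max_{j\ge i+r}\|g_j(\theta)-g_{i+r}(\theta)\|^4\,\Big|\,\mathcal F_i\Big]\le\kappa^4(1+r)^{-80}.\tag8$$

*Let* $\mathcal S$ *be a set determined by the keys, with* $\mathbb P(\theta\in\mathcal S\mid\mathcal F_{J-1})\le\pi$ *for every θ. An algorithm making at most cJB²/κ² calls to the sign oracle for* $g_J$ *outputs a point of* $\mathcal S$ *with probability at most* $3((J-1)^{-4}+\pi)^{1/2}$*.*

*Proof.* Put a = κ²/B² and $D_m(\theta)=B^{-2}\max_{j\ge m}\|g_j(\theta)-g_m(\theta)\|^2$.

*Change of measure.* Run an algorithm with g or with g′. Stop it, at the latest, before answering a query that would push $\sum_t\|g-g'\|^2(\theta_t)/B^2$ above 1. Given the keys, (7) bounds the second moment of the likelihood ratio of the stopped transcripts by exp(2). By Cauchy–Schwarz, any nonnegative function X of the keys and the stopped transcript satisfies

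$$\mathbb E_{g'}X\le3(\mathbb E_gX^2)^{1/2}.\tag9$$

Call n *safe for T* if the following holds for every i and every value of the keys in $\mathcal F_i$. Any algorithm that knows these keys and makes n calls to $g_{i+T}$ has

$$\mathbb P\Big(\sum_tD_{i+T}(\theta_t)>1\Big)\le T^{-4}.$$

We construct safe numbers $n_T$ with $cT/a\le n_T\le T/a$. Fix a large constant T₀.

*Base case, T ≤ T₀.* Take $n_T=\lfloor c_0/a\rfloor$, and stop before $\sum D_i$ exceeds ¼. Under $g_i$, this happens with probability at most 4c₀ by (8) and Markov's inequality. Since $D_{i+T}\le4D_i$, (9) proves safety when c₀ is small enough.

*Induction.* For T > T₀, put

$$S=\lceil\sqrt T\rceil,\qquad r=\lceil\sqrt S\rceil,\qquad P=\Big\lfloor\frac{T-r}{S+r}\Big\rfloor\le S,\qquad n_T=(P-9)n_S.$$

We compare the real run with an auxiliary run in phases m = 0, …, P − 1. Let $i_m=i+m(S+r)$. Phase m answers with $g_{i_{m+1}}$ and ends after $n_S$ answers. It is *cut short* before a query that would push its sum of $\|g_{i_{m+1}}-g_{i_m+S}\|^2/B^2$ above 1, and that query passes to the next phase. After the last phase, the real oracle answers.

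The history before phase m depends only on $\mathcal F_{i_m}$ and independent randomness. Condition on these keys and this history, and compare the phase with a reference run using $g_{i_m+S}$. Safety for S and (9) show that the phase is cut short with probability at most 3S⁻². Hence ten or more phases are cut short with probability at most (3/S)¹⁰. Otherwise all $n_T$ queries are answered within the phases.

In the reference run, queries depend only on $\mathcal F_{i_m+S}$ and independent randomness. By (8) and Minkowski's inequality, their sum of $D_{i_{m+1}}$ has L² norm at most $n_Sar^{-40}\le S^{-19}$. By (9), (7) and the chain rule, the KL divergence of the auxiliary joint law of keys and transcript from the real one is at most 6S⁻¹⁸. Pinsker's inequality bounds their total variation distance by 2S⁻⁹.

Queries answered within the phases depend only on $\mathcal F_{i_P}$ and independent randomness, and $i+T\ge i_P+r$. By (8), their sum of $D_{i+T}$ has expectation at most S⁻¹⁸. The real probability that $\sum D_{i+T}>1$ is therefore at most

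$$(3/S)^{10}+2S^{-9}+S^{-18}\le S^{-8}\le T^{-4}.$$

Finally, $n_S/S\ge n_T/T\ge(1-CT^{-1/4})\,n_S/S$. These factors, taken along repeated square roots, have product at least ½ when T₀ is large. This completes the construction.

To conclude, use safety with i = 0 and T = J − 1. Apply (9) with $g=g_{J-1}$, $g'=g_J$, and X the indicator that the run is stopped or outputs a point of $\mathcal S$. ∎

## D Proof of Theorem 1

**Normalization.** Take λ = 1, fixed ℒ, B ≥ 1 and a large integer n. We build instances with F(0) ≤ C₁, smoothness C₁ℒ and ‖g‖ ≤ C₁B that need cℒB²n⁴ calls at accuracy c/n. The theorem follows on replacing F by λR₀F(·/R₀), with

$$R_0=\frac{\Delta}{C_1\lambda},\qquad \mathcal L=\frac{L\Delta}{(C_1\lambda)^2},\qquad B=\frac G{C_1\lambda},\qquad n=\lfloor c\lambda/\varepsilon\rfloor.$$

Let η be a small absolute constant, and put κ = η/n, R = ℒn and H = nR. Use the maze with $N=n^{5/4}$ and ⌊H/(4N)⌋ top blocks. Then τ ≤ H, cH ≤ J ≤ N², $3\rho_\Lambda\le n$ and $s_\Lambda=n^{9/8}$.

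**The tree.** Let D = ⌈k log₂ n⌉, so that $DR\ll s_\Lambda$. For each top block, choose an integer h₀ with Rh₀ within R of the midpoint of its stage 3. Form a tree with root o in which nodes at depths in these intervals [h₀, h₀ + D) have two children and other nodes have one. End the tree at depth h₀ + D for the last block. Let h(v) ≤ n be the depth of v, and let 𝖭[v] consist of v and its at most three neighbors.

Choose a uniformly random branch from o to a terminal node $v^*$. Its D choices in each interval count as a further key of the corresponding top block. Let t(v) be the depth of the last ancestor of v on this branch, counting v itself. For i < J, put $t_i=\min\{t,h_0\}$, using the top block that contains leaf i + 1. Put $t_i=t$ for i ≥ J. Each $t_i$ is $\mathcal F_i$-measurable.

The parameter is θ = (z, ξ), where z has one coordinate per node and ξ ∈ ℝ²ᵏ. Write y = R(ξ − 4·**1**).

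**The known part of the loss.** Let $M_{uv}=1-\kappa(h(u)+h(v))$ for u ∈ 𝖭[v], and $M_{uv}=0$ otherwise. With z₋ the negative part of z, define

$$Q=z^\top Mz+20\|z_-\|^2,\qquad \Gamma=\tfrac14(2-Q)_+^2+20\,(0.9-Q-z_o/10)_+^2.$$

Since $z^\top Mz\ge0.98\|z\|^2-6\|z_+\|\|z_-\|$, we have Q ≥ 0.4‖z‖². Thus Γ vanishes for ‖z‖ ≥ 3. Let hub(s) equal s² on [0, 3] and 6s − 9 beyond. With A = 1200, put

$$f_0=\Gamma+A\operatorname{hub}(\|z_-\|)-\sum_l\xi_l+\frac A{\mathcal L}\operatorname{hub}\big((\|y\|/n-1)_+\big).$$

Because ‖M‖ ≤ 4, this function is C-Lipschitz and Cℒ-smooth. It also satisfies f₀ ≥ −C and f₀(0) ≤ C.

**The hidden part.** Let $\mathcal T$ be the union of the segments $[e_u,e_v]$ over the edges of the tree, and let δ = 1/100. Fix a smooth χ with values in [0, 1], equal to 1 on [0, 2] and 0 on [3, ∞). Put

$$Z(z)=1-\prod_{uv}\big(1-\chi(4\operatorname{dist}(z,[e_u,e_v])/\delta)\big).$$

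At most three factors differ from 1. Moreover, Z = 1 within δ/2 of $\mathcal T$ and Z = 0 beyond 3δ/4.

Call v *heavy* if $z_v\ge1/4$. Within δ of $\mathcal T$ there is one heavy node or an adjacent pair. In that region, let $T_i(z)$ be the average of

$$\sum_{u\in\mathsf N[v]}t_i(u)z_u\Big/\sum_{u\in\mathsf N[v]}z_u$$

over heavy v, with weights proportional to $(z_v-1/4)^2$. Then $|T_i-t_i(v)|\le3$ for heavy v. Both Z and $T_i$ have gradients that are bounded and locally Lipschitz with absolute constants.

Fix a deterministic function S(x) that is constant on stage 3 of each top block, with $|S+2x|\le Cs_\Lambda$ and |S′|, |S″| ≤ C. Define

$$\widehat W_i=S(x)+\chi(\|y\|/n)\,(W_i-S(x)),\qquad \Psi_i(\theta)=\frac\eta H\,Z(z)\,\widehat W_i(RT_i(z),y).$$

For $x=RT_i(z)$ and ‖y‖ ≤ 3n, the height of $W_i$ satisfies

$$E_i(x,y)\le Cn^2=CN^{8/5}.\tag{10}$$

To see this, apply Lemma 1(c) to the point at time x + 1 if it is present, and otherwise to the chamber of $\mathcal B_\Lambda$. By (10) and Lemma 1(b), on the relevant domain $|\widehat W_i|\le CH$, $\|\nabla\widehat W_i\|\le Cn$, and $\nabla\widehat W_i$ is locally C-Lipschitz. Consequently $|\Psi_i|$ and $\|\nabla\Psi_i\|$ are at most Cη, and $\Psi_i$ is Cηℒ-smooth.

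The loss is $f=f_0+\Psi_J+C\ge0$. The oracle returns ∇f₀ plus the answer of the sign oracle for $g_J$, where $g_i=\nabla\Psi_i$. These fields lie in the known span of ∇Z, the 2k coordinates ξ and at most six node coordinates. Hence the answers have norm at most CB.

**Lemma 5.** *Every (κ/100)-stationary point of F has* $\operatorname{supp}z=\{v^*\}$*.*

*Proof.* At such a point, every directional derivative along a unit vector is at least −κ/100. Write α = −∂Γ/∂Q and $\beta=-\partial\Gamma/\partial z_o$, treating Q and $z_o$ as separate arguments. Then 0 ≤ α ≤ 49 and β ≥ 0.

*Step 1: ‖y‖ < 2n and z ≥ 0.* If ‖y‖ ≥ 2n, move ξ toward 4·**1**. The convex function $\|\xi\|_1-\sum_l\xi_l$ does not increase, and the last term of f₀ decreases at rate at least 2A. This outweighs $\Psi_J$.

If $z_v<0$ is the smallest coordinate, then $\partial_vQ\ge48z_v$. For ‖z‖ ≤ 3 we get

$$\partial_vF\le-1+(48\alpha-2A)|z_v|+O(\eta)\le-\tfrac12.$$

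For ‖z‖ > 3 the same conclusion holds because Γ vanishes. So z ≥ 0.

*Step 2: an exchange inequality.* For v in the support of z, stationarity gives

$$2\alpha(Mz)_v+\beta\mathbf 1\{v=o\}=1+O(\eta).\tag{11}$$

Let u be a neighbor of such a v. Suppose that no other neighbor of v has mass and that β·**1**{v = o} = 0. Then

$$(Mz)_u-(Mz)_v\ge\kappa(h(v)-h(u))(z_u+z_v),$$

and (11) gives $2\alpha(z_u+z_v)=1+O(\eta)$. Moving mass from v to u preserves ‖z‖₁. Therefore

$$(F-\Psi_J)'(\theta;e_u-e_v)\le\kappa\big(h(u)-h(v)+O(\eta)\big).\tag{12}$$

*Step 3: z is within δ of* $\mathcal T$. Otherwise $\Psi_J$ vanishes nearby. If the deepest support node is not o, then (12), with u its parent, contradicts stationarity. So $z=se_o$ with s ≥ 0 and |s − 1| > δ. The right derivative of F in s is

$$1-s(2-s^2)_+-40(0.9-s^2-s/10)_+(2s+0.1).$$

It is at most −0.36 on [0, 0.7]. Since 1 − s(2 − s²) = (s − 1)(s² + s − 1), it is at most −c on [0.7, 1 − δ] and at least c on [1 + δ, ∞). This again contradicts stationarity.

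*Step 4: z is within O(η) of* $\mathcal T$. Now |Q − 1| ≤ 0.05, so β = 0 and 2α = 2 − Q. Let v carry at least half the mass of a nearest point of $\mathcal T$. A node w outside 𝖭[v] has $(Mz)_w\le\frac12+2\delta$, so (11) places the support inside 𝖭[v].

Put s = ‖z‖₁, so that |s − 1| ≤ 2δ. Comparing (11) at v and at a neighbor w in the support gives $s-z_v-z_w=O(\eta)$. Thus either the support lies in one edge, or all neighbors of v have mass O(η). In both cases Q = s² + O(η). Equation (11) at v becomes s(2 − s²) = 1 + O(η), so s = 1 + O(η). In particular, Z = 1 near z.

*Step 5: the support is* $\{v^*\}$. The gradient $\nabla_\xi F$ equals $\kappa\nabla_yW$ plus a nonnegative multiple of y that vanishes for ‖y‖ ≤ n. For ‖y‖ ≥ n, Lemma 1(a) gives $\langle\nabla_yW,y\rangle\ge0$. Hence $\|\nabla_yW\|\le1/100$. By (10) and Lemma 2, $\psi:=\partial_xW$ is at least −1/4 or at most −3/2.

Define the *target* to be o in the first case and $v^*$ in the second. Let v now be a support node farthest from the target. Suppose that v is not the target, and let u be its neighbor toward the target.

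By Step 4, during a small move along $e_u-e_v$ the support stays within 𝖭[w] for every heavy w. So $T_J=\sum_wt(w)z_w/s$ during the move, and (12) gives

$$F'(\theta;e_u-e_v)\le\kappa\Big(h(u)-h(v)+\frac\psi s\,(t(u)-t(v))+O(\eta)\Big).$$

Toward o, the increments of (h, t) are (−1, 0) or (−1, −1). Toward $v^*$, they are (−1, 0) or (1, 1). In each case the bound is at most −κ/4, a contradiction.

The support is therefore the target alone. If the target were o, then x = 0 and only points of the initial rest could be active. Each has time $x^*+1$, so ψ = −2, contradicting ψ ≥ −1/4. ∎

**Verifying (8).** Fix i < J, j ≥ i + r and θ. We may assume that z is within δ of $\mathcal T$. Let h₀ belong to $\mathcal B_\Lambda$, and let $\mathcal G$ be the event that some heavy node has t(v) ≥ h₀ + D. Then $\mathbb P(\mathcal G\mid\mathcal F_i)\le2n^{-k}$. On $\mathcal G\cup\mathcal H_{\Lambda-1}$ we use the bound $\|g_j-g_{i+r}\|\le C\eta=C\kappa n$. Outside this event there are two cases.

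*Case 1: t ≤ h₀ on 𝖭[v] for every heavy v.* Then $T_j=T_{i+r}$ near z, and x ≤ R(h₀ + 3). If ‖y‖ > 3n, the fields agree. Otherwise (10) and Lemma 1(b) show that no piece born after stage 3 of $\mathcal B_\Lambda$ is active. Lemmas 3 and 1(b) give $\|g_j-g_{i+r}\|\le C\kappa U_r$.

*Case 2: t > h₀ at one of these nodes.* Then $RT_j$ and $RT_{i+r}$ are both within O(DR) of the midpoint of stage 3, where S is constant. If ‖y‖ ≤ 3n, the only pieces within distance Cn are the chamber of $\mathcal B_\Lambda$ and points of that stage. Those points are inactive by Lemma 3, and the chamber is a cylinder in x there. Hence, for every y, the two functions $\widehat W$ have equal values, equal y-gradients and zero x-derivatives at their respective arguments. Thus $g_j=g_{i+r}$.

By (5) and (6), the left side of (8) is at most

$$C\kappa^4\big((1+r)^{-195}+n^4N^{-199}\big).$$

It vanishes for r ≥ J, and J ≤ N². So (8) holds with Cκ in place of κ.

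By Lemma 5, a fixed θ is (κ/100)-stationary with probability at most $2^{-D}$ given $\mathcal F_{J-1}$. Lemma 4 now shows that cJB²/κ² ≥ c′ℒB²n⁴ calls succeed with probability o(1). Lemma 5 also gives s₀ = 2k + 1. ∎

## E Proof of Theorem 3

Constants here may depend on L, Δ, G and γ. Use one top block, with N = c₂ε⁻² and p = 2k + 1. Put $\Phi_i=x+W_i+4N$. A piece born at t satisfies $x+\varphi_K\ge-t-1/4$, so $\Phi_i\ge N$ and $\|\nabla\Phi_i\|^2\le8\Phi_i$. Consequently

$$f_i(\theta)=c_1\sqrt{\Phi_i\big(\sqrt N(\theta-\theta_1)\big)/N}$$

is 2c₁-Lipschitz and 4c₁-smooth, with $f_i(\theta_1)\le2c_1$. Take $f=f_J$ and the sign oracle with B = G/√p. If λ ≤ Δ/(2p) and c₁ is small, then (A-1) and (A-2) hold.

An ε-solution has f ≤ Δ + γ, and hence $\Phi_J\le CN$. This forces ‖ω‖ ≤ CN and E(ω) ≤ CN, where ω = √N(θ − θ₁). Choose θ₁ = C′√N·**1** with C′ so large that no such point has a zero coordinate. A solution then satisfies ‖∇f‖ ≤ ε, so $\|\nabla\Phi_J\|\le1/100$ when c₂ is small.

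Lemma 2 now forces $x>\tau-s_\Lambda/4$. There, by Lemma 1(b), only the top chamber and points of its stage 3 can be active. The chamber contributes a nonnegative x-derivative, so one of these points is active. By Lemma 3 and (5), a fixed θ is an ε-solution with probability at most CN⁻¹⁹⁹ given $\mathcal F_{J-1}$.

No piece is born after stage 3 of the top block, so Lemma 3 applies everywhere. It gives $\|\nabla f_j-\nabla f_{i+r}\|\le CU_r/\sqrt N$. By (6), condition (8) holds with κ = C/√N. Since J ≥ cN, Lemma 4 yields the lower bound Ω(N²) = Ω(ε⁻⁴). ∎
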